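# Causal Discovery in Nearly Linear Time with Paired Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery is now applied to many thousands of variables. Methods with expressive mechanisms typically take time at least quadratic in the number $d$ of variables, and an exhaustive search for $k$ parents costs $d^k$ per variable. We show that a suitable choice of interventions removes both costs. We propose Paired-Screen Causal Discovery (PSCD), which perturbs samples in correlated pairs and finds parents by list decoding. For discrete models of bounded in-degree, PSCD recovers the exact graph from $O(\log d)$ samples in time $d\,\mathrm{polylog}\,d$. The mechanisms are arbitrary, subject to positivity and a minimum edge strength. Faithfulness is not assumed, the interventions are fixed in advance, and they may fail at unknown rates. With at most $s$ targets per sample, the time is $\tilde O(d(d/s)^k)$, and it drops to $\tilde O(d^2/s)$ for monotone mechanisms. We prove statistical-query lower bounds with the same dependence on $d$ and $s$.

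## 1. Introduction

A genetic screen perturbs genes in individual cells and then measures every gene. The aim is to infer the directed acyclic graph (DAG) of causal effects. Since $d$ can reach tens of thousands, computation limits what can be inferred.

Nazaret et al. (2024) address this limit with Stable Differentiable Causal Discovery (SDCD). SDCD preselects edges and then optimizes a likelihood under a spectral acyclicity penalty. Each gradient step costs $O(d^2)$, and the guarantees concern exact optima with infinite data. The only subquadratic method in their comparison restricts the model to low rank (Lopez et al., 2022). This leaves a basic question: can one have expressive mechanisms, a guarantee of recovery, and subquadratic time together?

We show that the answer depends on the design of the screen. Interventions are usually chosen to make the graph identifiable. They can also be chosen so that the measurements of each variable encode the names of its parents.

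Our contributions are as follows.

- We introduce the *paired screen*, a non-adaptive design built on an error-correcting code.
- We prove that one kind of unreliable knockout exposes every edge of a binary model, even when causal paths cancel exactly.
- We prove that PSCD recovers the graph in time nearly linear in the size of its data. If a constant fraction of the variables may be targeted, this is $d\,\mathrm{polylog}\,d$, and the in-degree does not enter the exponent.
- We prove lower bounds for screens with few targets. We also show that without the pairing, the problem is as hard as learning sparse parities with noise.

| Method | Mechanisms | Interventions per variable | Samples | Time |
|---|---|---|---|---|
| SDCD | neural networks | perfect | no finite bound | $O(d^2)$ per step |
| PSCD, class I | arbitrary, $q$ states | $q-1$, unreliable | $O((d/s)^k\log d)$ | $\tilde O(d(d/s)^k)$ |
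| PSCD, class II | monotone, $q$ states | one, soft | $O((d/s)\log d)$ | $\tilde O(d^2/s)$ |
| PSCD, class III | any state space, hidden confounders | finite menu, perfect | $O((d/s)^k\log d)$ | $\tilde O(d(d/s)^k)$ |

**Table 1.** Each sample has at most $s$ targets. Constants depend on the parameters of Section 2, and $\tilde O$ hides powers of $\log d$.

**Related Work.** Differentiable causal discovery began with Zheng et al. (2018) and was extended to interventions by Brouillard et al. (2020). Like SDCD, these methods keep a parameter for every pair of variables.

Work on experimental design mostly counts experiments. Under faithfulness, $O(\log d)$ experiments suffice (Eberhardt et al., 2005). There are versions with few targets (Shanmugam et al., 2015) and with hidden variables (Kocaoglu et al., 2017). Acharya et al. (2018) learn and test causal models with $O(\log d)$ covering interventions. Akutsu et al. (1998) and Bello and Honorio (2018) recover networks by clamping variables, and Mazaheri et al. (2026) weaken faithfulness with adaptive interventions. Screens with several random targets per cell have been run in practice (Yao et al., 2024). To our knowledge, none of these works gives a nearly linear running time.

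Two other routes give partial speedups. Fast matrix multiplication finds correlated pairs in subquadratic but superlinear time (Valiant, 2015). Observed dynamics remove the $d^k$ search for undirected models, leaving roughly quadratic time (Gaitonde et al., 2025).

Our decoder combines known tools. Correlated pairs were used to estimate Fourier weight by Bshouty et al. (2005). Finding relevant coordinates by decoding appears in Goldreich and Levin (1989), Feldman (2007), and Indyk et al. (2010).

If parents can be clamped at will, our problem is close to learning a function of few variables from queries. Class III can therefore be seen as combining those tools with covering interventions. Classes I and II are harder: some parent states cannot be imposed, and a parent may have no visible effect on its child in any experiment. Theorem 4.2 and the recursion built on it handle this difficulty.

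## 2. Background and Notations

### 2.1 Causal Models and Screens

**Causal graphical models.** Let $G^*$ be a DAG on $V=\{1,\dots,d\}$, with $d\ge2$. Each variable $j$ has a parent set $\mathrm{pa}(j)$ of size at most $k$, where $k\ge1$. Out-degrees and depth are unrestricted. Ancestors and descendants are always proper.

Each variable receives an *action* from $\mathcal A=\{0,\dots,q-1\}$, with $q\ge2$. Action $0$ leaves it alone. Under $z\in\mathcal A^d$, the joint law in classes I and II below is
$$p(x;z)=\prod_{j\in V} p_j^{z_j}(x_j\mid x_{\mathrm{pa}(j)}). \tag{1}$$
We write $p_j=p_j^0$. To *clamp* a variable is to replace its factor by a point mass.

**Data.** A *cell* consists of a known action vector $z$ and one draw $x$. Its *targets* are the variables with $z_i\ne0$. Cells are independent given their actions. A *screen of width $s$* is a list of action vectors with at most $s$ targets each. Arithmetic operations and reads of a data entry have unit cost.

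### 2.2 Model Classes

In the first two classes, variables take values in $\mathcal A$ and satisfy two conditions.

- **(P) Positivity.** $p_j(y\mid u)\ge\alpha$ for all $j,y,u$.
- **(E) Edge strength.** For every edge $l\to j$, there are a state $y$ and parent values $u,u'$, differing only at $l$, with $|p_j(y\mid u)-p_j(y\mid u')|\ge\tau$.

Condition (E) concerns one mechanism at a time. It allows parities and exact cancellation between paths.

**Class I: arbitrary mechanisms, unreliable interventions.** For $a\ne0$,
$$p_j^a(y\mid u)=\eta_{ja}\mathbf 1\{y=a\}+(1-\eta_{ja})\,p_j(y\mid u),$$
with unknown efficiencies $\eta_{ja}\in[\eta,1]$. We do not observe whether an intervention succeeded, and no action imposes state $0$. For $q=2$, state $1$ means "silenced" and the only intervention is a knockout.

**Class II: monotone mechanisms, one soft intervention.** Let $\Phi_{jy}(u)=\sum_{y'\ge y}p_j(y'\mid u)$. For each parent $l$, the function $\Phi_{jy}$ is either nondecreasing in $u_l$ everywhere or nonincreasing in $u_l$ everywhere. Action $1$ is any unknown mechanism that raises $\Phi_{jy}(u)$ by at least $\eta$, for all $u$ and all $y\ge1$. The other nonzero actions are copies of it.

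**Class III: arbitrary state spaces and hidden confounders.** An untargeted variable satisfies $x_j=g_j(x_{\mathrm{pa}(j)},\omega)$. The hidden random element $\omega$ is shared by all variables and is independent of the actions. Action $a\neq0$ draws $x_j$ independently from a fixed law that depends on $(j,a)$.

We are given statistics $\psi_j$ with values in $[0,1]$. For every edge $l\to j$, we assume that some two assignments of nonzero actions to $\mathrm{pa}(j)$, differing only at $l$, give values of $\mathbb E\,\psi_j(x_j)$ at least $\tau$ apart. In this class we set $\alpha=\eta=1$.

Class III includes Lipschitz neural mechanisms on $[0,1]$. Suppose $u\mapsto\mathbb E\,\psi_j(g_j(u,\omega))$ is $\Lambda$-Lipschitz in the sup norm and varies by $2\tau$ somewhere along each parent. Then interventions on a grid of mesh $\tau/(2\Lambda)$ meet the assumption.

The algorithm knows the class and the bounds $k,q,\alpha,\eta,\tau$. We put
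$$r=k\ \text{ in classes I and III},\qquad r=1\ \text{ in class II}.$$

## 3. Paired Screens

We first show that narrow screens and independent random screens can make discovery slow. We then introduce a design that avoids both obstacles.

### 3.1 Limitations of Narrow and Unpaired Screens

**Definition 3.1 (Noisy queries).** A query of width $s$ has two parts:

- a distribution over experiments that clamp at most $s$ variables to arbitrary values;
- a $[-1,1]$-valued function of the experiment and of a fixed nonempty set of variables.

The answer is the mean of the function plus independent $\mathcal N(0,\sigma^2)$ noise. The cost is the number of variables read.

This is a statistical-query model. A bounded partial derivative of a population loss, observed with noise, is one such query.

In the next two theorems, a *learner* recovers $G^*$ with probability at least $3/4$ in every binary class I model of in-degree at most $k$ with $\alpha=1/4$ and $\eta=\tau=1/2$. We take $d\ge8$ even and $k<d/2$.

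**Theorem 3.2 (Narrow screens are slow).** *Let $s\ge k$. A learner that uses only adaptive noisy queries of width $s$ has worst-case total cost at least*
$$\frac{\sigma^2d}{8}\Big(\frac{d}{2es}\Big)^k .$$

The proof is in Appendix A.1. For $k=1$, the hard models are monotone. A quadratic cost is thus unavoidable in this query model for single-target screens.

Algebraic algorithms can beat query bounds by polynomial factors (Valiant, 2015), so we also give reductions that apply to all algorithms. In the problem $\mathrm{LSPN}(m,k,\nu)$, one must find a hidden $k$-subset $P$ from examples $(x,\ e\oplus\bigoplus_{i\in P}x_i)$. Here $x$ is uniform on $\{0,1\}^m$ and $e$ is an independent Bernoulli$(\nu)$ bit. The known algorithms take time $(\nu m)^{\Omega(k)}$ for fixed $k$ (Valiant, 2015; Chen et al., 2025).

**Theorem 3.3 (Limits for all algorithms).**

1. *A time-$T$ learner that adaptively clamps at most $s$ variables per cell solves $\mathrm{LSPN}(d-1,k,\frac1{4(s+1)})$ in expected time $T\cdot\mathrm{poly}(d)$.*
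2. *A time-$T$ learner whose cells receive independent uniform action vectors solves $\mathrm{LSPN}(d-1,k,\frac14)$ in time $T\cdot\mathrm{poly}(d)$.*
3. *Every learner of width $s$ needs $\Omega(\log d+d/s)$ cells, even for $k=1$.*

The proof is in Appendix A.2.

**Remark 3.4.** Pooled regression need not give a sparse candidate graph either. Theorem 4.2 of Nazaret et al. (2024) identifies the edges preselected by SDCD with Markov boundaries. This can fail when one conditional is shared across regimes.

Take $d/2$ disjoint edges $u_t\to v_t$ between uniform signs with correlation $1/2$. Give equal weight to the observational regime and to each single-target regime, which redraws its target with mean $1/2$. Pooling the regimes that spare $u_1$ gives
$$\mathbb E[u_1\mid\text{rest}]=\frac{v_1Z/2}{Z+1+v_1/2},\qquad Z=1+\sum_{t>1}\Big(1+\frac{u_t}2+\frac{1+v_t/2}{1+u_tv_t/2}\Big).$$
This depends on every $v_t$. With unrestricted conditionals and a small edge penalty, at least $d^2/4$ edges are kept.

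### 3.2 The Paired Screen

We give each variable a codeword. For $v,v'\in\mathbb R^L$, write $\langle v,v'\rangle=\frac1L\sum_t v(t)v'(t)$.

**Lemma 3.5 (Code).** *Let $0<\xi<1$ and $D\ge d$. There are words $b_1,\dots,b_d\in\{\pm1\}^L$, with $\xi^{-3}\ln D\le L\le(2/\xi)^{O(1)}\log D$, such that:*

1. *$|\langle b_i,\mathbf 1\rangle|\le\xi$, and $|\langle b_i,b_{i'}\rangle|\le\xi$ for $i\ne i'$.*
2. *Given $v\in[-1,1]^L$, all $i$ with $\langle v,b_i\rangle\ge\xi$ can be listed in time $\mathrm{poly}(\xi^{-1}\log D)$.*

*Setting up the code takes the same time in expectation. Computing any one word also takes this time.*

This is a standard concatenated code, in the style of Guruswami and Sudan (2000). Appendix A.3 gives the construction.

**Definition 3.6 (Paired screen).** Let $r\le s\le d$ and $0<\gamma\le1$. Split $V$ into blocks of size $\lfloor s/r\rfloor$, the last possibly smaller. A *pool* is a union of $r$ blocks. If $s=d$, use the single pool $V$ instead.

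For each pool $\Omega$ and each $t\le L$, independently create two cells with actions $z$ and $\tilde z$:

- Both action vectors vanish outside $\Omega$.
- On $\Omega$, the coordinates of $z$ are independent and uniform.
- Independently for each $i\in\Omega$, set $\tilde z_i=z_i$ with probability $(1+\gamma b_i(t))/2$. Otherwise draw $\tilde z_i$ uniformly.

The screen has width $s$, and every set of at most $r$ variables lies in a pool. There are at most $4rd/s$ blocks, hence at most $(4ed/s)^r$ pools. For $s=d$ and $q=2$, each single cell has the same law as in Theorem 3.3(2). Only the dependence within pairs differs.

A function $H:\mathcal A^\Omega\to[0,1]$ has an orthogonal decomposition $H=\sum_{T\subseteq\Omega}H_T$ under the uniform law, with $\mathbb E[H\mid z_U]=\sum_{T\subseteq U}H_T$ (O'Donnell, 2014, Chapter 8). Define the *influence* of $i\in V$ as
$$w_i(H)=\sum_{T\ni i}2^{-|T|}\|H_T\|_2^2 .$$
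The influences sum to at most $1/2$, however many variables affect $H$.

**Lemma 3.7 (Pairs encode influences).** *Let $\mu(t)=\mathbb E[H(z)H(\tilde z)]$ for pair $t$ of pool $\Omega$. For every $i\in V$,*
$$|\langle\mu,b_i\rangle-\gamma\,w_i(H)|\le\gamma^2+2\xi .$$

The proof is in Appendix A.4. Influential variables can therefore be found by decoding, without examining the others.

## 4. Paired-Screen Causal Discovery

### 4.1 The PSCD Method

For a failure probability $\delta\in(0,1)$, PSCD uses the paired screen with $D=d/\delta$ and
$$\kappa=\frac{\tau}{4q}\Big(\frac{\alpha\eta}{6kq}\Big)^k,\quad \theta=\frac{\kappa^2}{2(2q)^k},\quad\gamma=\frac\theta8,\quad B=\Big(\frac q\alpha\Big)^{2k+2},\quad\xi=\frac{\gamma^2}{2Bkq^k}. \tag{2}$$

For each variable $j$, it grows a set $S$ of known parents by alternating two stages.

**Tests.** In classes I and II, a *test* for $(j,S)$ consists of a pool $\Omega$, values $c\in\mathcal A^S$, and a state $y$. Its statistic on a cell of that pool is
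$$Y=\mathbf 1\{z_{S\cup\{j\}}=0\}\;\mathbf 1\{x_j=y\}\prod_{l\in S}\frac{\mathbf 1\{x_l=c_l\}}{p_l(c_l\mid x_{\mathrm{pa}(l)})}. \tag{3}$$
Its *response* $H(z)$ is the probability that $x_j=y$ when $S$ is clamped to $c$, variable $j$ is left alone, and the other variables receive actions $z$. The inverse probability weights (Horvitz and Thompson, 1952) simulate this clamping, even for states that no action can impose.

In class III, a test consists of a pool $\Omega\supseteq S$ and nonzero actions $c$ on $S$. We use
$$Y=\mathbf 1\{z_j=0,\ z_S=c\}\,\psi_j(x_j).$$
The response $H(z)$ is the mean of $\psi_j(x_j)$ with these actions on $S\cup\{j\}$ and actions $z$ elsewhere.

**Stage 1: Preselection by Decoding.** For each test for $(j,S)$, let $\pi_t$ be the probability that both cells of pair $t$ have the actions required on $S\cup\{j\}$. The design determines $\pi_t$, and $\pi_t\ge q^{-2k-2}$. Let $Y_t,\tilde Y_t$ be the statistics of the two cells, and set
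$$v(t)=Y_t\tilde Y_t/\pi_t .$$
The algorithm computes the version $\hat v$ in which each $p_l$ is replaced by the table $\hat p_l$ defined below. In class III, $\hat v=v$. It applies Lemma 3.5 to $\hat v/B$ and keeps every $i$ with $\langle\hat v,b_i\rangle\ge4\gamma^2$. The *candidates* are the variables kept by at least one test.

**Stage 2: Parent Selection.** PSCD maintains an ordered list of finished variables. It calls the following procedure on each variable that is still unfinished.

> **Solve$(j)$**
> 1. Set $S=\varnothing$.
> 2. Run Stage 1 on $(j,S)$. If there are no candidates, go to step 5.
> 3. For each candidate $i$ in turn, call Solve$(i)$ if $i$ is unfinished.
> 4. Add to $S$ the candidate that comes last in the finished list. Go to step 2.
> 5. Output $S$ as the parent set of $j$, build the tables $\hat p_j$, and append $j$ to the finished list.

In classes I and II, each pool has its own table. The entry $\hat p_j(y\mid u)$ is the frequency of $x_j=y$ among that pool's cells with $z_j=0$ and $x_S=u$, raised to $\alpha$ if it is smaller. Entries with no such cells are never used.

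**Remark 4.1.** Decoding $x_j$ alone would miss edges. In a binary class I model, write $e_i=1-x_i$. Let $e_1$ be uniform and let
$$\Pr(e_2=1\mid e_1)=\frac{1+e_1}3,\qquad \Pr(e_3=1\mid e_1,e_2)=\frac14+\frac{e_2}{2(1+e_1)} .$$
The edge $1\to3$ has strength $1/4$. Yet the action on variable 1 never changes the law of $x_3$, whatever the other actions are. The edge appears once variable 2 has been found and reweighted.

### 4.2 Theoretical Guarantees

The next theorem shows that cancellation cannot hide all the remaining parents.

**Theorem 4.2 (A last missing parent is visible).** *Let $S\subseteq\mathrm{pa}(j)$ and $R=\mathrm{pa}(j)\setminus S$. In each of the three classes:*

1. *Every test for $(j,S)$ has $w_i(H)=0$, unless $i$ belongs to $R$ or is an ancestor of a member of $R$.*
2. *If $l\in R$ has no descendant in $R$, then some test for $(j,S)$ has $w_l(H)\ge\theta$.*

The proof is in Appendix A.5. The threshold $\theta$ does not depend on $d$, on the depth, or on the out-degrees.

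**Theorem 4.3 (Main theorem).** *Let $r\le s\le d$ and $0<\delta<1$. There is a constant*
$$C=\Big(\frac{kq}{\alpha\eta}\Big)^{O(k)}\tau^{-O(1)}$$
*such that the following holds for every model in class I, II, or III. The paired screen is non-adaptive, has width $s$, and uses at most*
$$C\,(d/s)^r\log(d/\delta)$$
*cells. With probability at least $1-\delta$, PSCD returns exactly $G^*$ in time*
$$C\,d\,(d/s)^r\log^{O(1)}(d/\delta).$$
*All implied constants are absolute.*

The proof is in Appendix A.6. With the other parameters fixed, the theorem has three consequences.

- **Wide screens.** If $s$ is any constant fraction of $d$, the time is $d\,\mathrm{polylog}\,d$. The $O(\log d)$ cells are optimal by Theorem 3.3(3). The time remains $d^{1+o(1)}$ for $k=o(\log d/\log\log d)$.
- **Monotone mechanisms.** Every width $s\ge1$ is allowed. Using $s$ targets saves a factor $s$ in both cells and time, and the number of cells is optimal up to a logarithm.
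- **The trade-off.** Up to logarithms, the dependence of the time on $d$ and $s$ equals that in Theorem 3.2. For class II, the comparison is with $k=1$.

## 5. Conclusion

With suitably designed interventions, neither a pass over all pairs nor a search over parent sets is needed to learn a sparse causal graph. The width of the screen controls the cost, and correlation between experiments makes fast decoding possible.

These results are theoretical. The constants are large and unoptimized, and the nearly linear regime needs far more targets per cell than current screens deliver. We leave open whether arbitrary mechanisms can be learned this quickly under the soft interventions of class II.

# Supplementary Materials

## A. Theoretical Results

### A.1 Proof of Theorem 3.2

We adapt the Parseval argument of Blum et al. (1994). Encode states as signs and let $m=d/2$. Take $m$ independent uniform roots $x_i$ and $m$ children
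$$y_j=e_j\prod_{i\in P_j}x_i .$$
The signs $e_j$ are independent with mean $1/2$. The sets $P_j$ are independent uniform $k$-subsets of the roots. These models satisfy (P) and (E).

Suppose the cost is always at most $W$. Some child $j$ is read by at most $W/m$ queries in expectation. Abort the learner just before it would read $y_j$ more than $N=4W/m$ times. By Markov's inequality, it still outputs $P_j$ with probability at least $1/2$.

Define a null model by replacing $y_j$ with an independent uniform sign. Under the null, $P_j$ is independent of the transcript and the other parent sets. It is therefore output with probability at most $1/\binom mk\le1/4$.

Fix a query, the other parent sets, and an experiment with target set $I$. Let $\Delta$ be the difference between the true and null means. It vanishes if $y_j$ is unread or clamped.

Otherwise, integrate out the other children. This gives a function $\phi\in[-1,1]$ of $y_j$ and the free roots. Then $\Delta$ is $\pm\frac12$ times the Fourier coefficient of $\phi$ at $y_j\prod_{i\in P_j\setminus I}x_i$. For every set $A$,
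$$\Pr(P_j\setminus I=A)\le\frac{\sum_{i\le k}\binom si}{\binom mk}\le\Big(\frac{es}m\Big)^k=:\varepsilon .$$
Parseval's identity gives $\mathbb E_{P_j}\Delta^2\le\varepsilon/4$. By Jensen's inequality, the same bound holds when the query averages over experiments.

Each answer contributes $\mathbb E_{\rm null}\Delta^2/(2\sigma^2)$ in the chain rule for relative entropy. The joint laws of the parent sets and the transcript therefore satisfy
$$\mathrm{KL}(\text{null}\,\|\,\text{true})\le N\varepsilon/(8\sigma^2).$$
Their total variation distance is at least $1/4$, so Pinsker's inequality gives $\mathrm{KL}\ge1/8$. Hence $N\ge\sigma^2/\varepsilon$ and $W\ge m\sigma^2/(4\varepsilon)$. ∎

### A.2 Proof of Theorem 3.3

**Part 1.** Take $d-1$ uniform roots and one child, equal to the parity of $P$ with noise $1/4$. Let $\nu=1/(4(s+1))$. We simulate a cell that clamps a set $I$ of roots by adding examples modulo 2, as in Blum et al. (2003).

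Draw one example. Then draw more until the restrictions of these further examples to $I$ span $\mathbb F_2^I$. This takes $O(s)$ draws in expectation. Using only the coordinates in $I$, choose $h\le s$ further examples whose sum with the first has the prescribed values on $I$.

Condition on the $I$-coordinates of all examples drawn. The other coordinates of the sum are uniform. Its label is the correct parity plus an independent error $e$ with
$$\mathbb E(-1)^e=(1-2\nu)^{h+1}\ge1/2 .$$
Since $h$ is known, an additional independent flip makes the error probability exactly $1/4$. If the child is clamped, overwrite it. The simulation is exact, and the graph reveals $P$.

**Part 2.** Use the same graph and child, with all efficiencies equal to $1/2$. Give each root $p_i(0)=2/3$. Under a uniform action, a root equals $0$ with probability $\frac23\cdot\frac34=\frac12$.

Given an LSPN example, use $x$ as the roots and draw each $z_i$ from its conditional law given $x_i$. Use the label as the child, then draw and apply the child's action. This produces a cell with the required law.

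**Part 3.** The family of Appendix A.1 with $k=1$ contains $(d/2)^{d/2}$ graphs. For each value of its random seed, a learner with $n$ cells has at most $2^{nd}$ outputs. Hence $n=\Omega(\log d)$.

Next, take $d/2$ disjoint pairs of uniform signs with correlation $1/2$, and orient each pair at random. The law of an untargeted pair does not depend on its orientation. If $ns<d/2$, some pair is never targeted, and its orientation is uniform given the transcript. The success probability is then at most $1/2$. ∎

### A.3 Proof of Lemma 3.5

We use the following theorem of Guruswami and Sudan (1999). *Given $N$ distinct points of $\mathbb F_Q^2$ and an integer $h>\sqrt{mN}$, one can list all polynomials of degree at most $m$ that pass through at least $h$ of the points, in time polynomial in $N$ and $Q$.*

**Construction.** Let $\varepsilon=\xi^4/64$. Let $Q$ be the least power of two with $Q\ge2/\varepsilon$ and $Q\log_2Q\ge(2/\varepsilon)\log_2D$. Then
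$$m=\lceil\log_2D/\log_2Q\rceil\le\varepsilon Q .$$
Identify variable $i$ with the polynomial $f_i$ over $\mathbb F_Q$, of degree less than $m$, whose coefficients are the base-$Q$ digits of $i-1$.

Choose sign vectors $(e_\lambda)_{\lambda\in\mathbb F_Q}$ of length $L_0=\lceil10\varepsilon^{-2}\log_2Q\rceil$. We require their normalized inner products with each other and with $\mathbf 1$ to be at most $\varepsilon$ in absolute value. By Hoeffding's inequality, random vectors work with probability at least $1-2Q^{-3}$. We check the property directly and redraw if necessary.

Let $b_i$ be the concatenation of $e_{f_i(a)}$ over $a\in\mathbb F_Q$. Its length $L=QL_0$ satisfies the stated bounds. Distinct polynomials agree on at most an $\varepsilon$ fraction of the points. All inner products in part 1 are therefore at most $2\varepsilon\le\xi$ in absolute value.

**Decoding.** In each block of $v$, list the symbols $\lambda$ whose word $e_\lambda$ has inner product at least $\xi/2$ with the block. If there are $\ell$ such symbols, Cauchy–Schwarz applied to the sum of their words gives
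$$\ell\xi/2\le\sqrt{\ell+\ell^2\varepsilon},$$
so $\ell\le8/\xi^2$. We obtain $N\le8Q/\xi^2$ points $(a,\lambda)$.

If $\langle v,b_i\rangle\ge\xi$, then $f_i$ passes through at least $\xi Q/2$ of these points. Since $\sqrt{mN}\le\xi Q/\sqrt8<\xi Q/2$, the cited algorithm finds $f_i$. We finish by checking each listed word directly. ∎

### A.4 Proof of Lemma 3.7

Let $U$ be the set of copied coordinates. Given $U$, the mean of $H(z)H(\tilde z)$ is
$$\|\mathbb E[H\mid z_U]\|_2^2=\sum_{T\subseteq U}\|H_T\|_2^2 .$$
Averaging over $U$ gives
$$\mu(t)=\sum_T\|H_T\|_2^2\;2^{-|T|}\prod_{i\in T}(1+\gamma b_i(t)).$$

In each product, the terms of order at least two in $\gamma$ total at most $\gamma^22^{|T|}$ in absolute value. Also $\sum_T\|H_T\|_2^2\le1$. Hence
$$\mu(t)=\mu_0+\gamma\sum_iw_i(H)\,b_i(t)+\mathrm{err}(t),\qquad 0\le\mu_0\le1,\quad|\mathrm{err}(t)|\le\gamma^2,$$
where $\mu_0$ does not depend on $t$. Take the inner product with $b_i$. By Lemma 3.5 and $\sum_iw_i(H)\le1/2$, the constant term and the other codewords contribute at most $2\xi$. ∎

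### A.5 Proof of Theorem 4.2

We first show that clamping to nonzero states suffices to detect any nonzero function.

**Lemma A.1.** *Consider any Bayesian network with states in $\mathcal A$. Let $R$ be a set of at most $k$ variables, each of which takes state $0$ with probability at least $\alpha$ given any parent values. For $u\in\mathcal A^R$, let $\mathbb P^u$ be the law obtained by clamping $x_i=u_i$ for those $i\in R$ with $u_i\ne0$. Then every $\phi:\mathcal A^R\to\mathbb R$ satisfies*
$$\max_u|\mathbb E^u\phi(x_R)|\ge\frac12\Big(\frac\alpha{3kq}\Big)^k\|\phi\|_\infty .$$

*Proof.* Let $n(u)$ be the number of zeros of $u$, and let $M(u,u')=\mathbb P^u(x_R=u')$. Write $u'\succeq u$ if $u'$ agrees with $u$ on the nonzero coordinates of $u$. We use three facts.

1. $M(u,u')=0$ unless $u'\succeq u$.
2. $M(u,u)\ge\alpha^k$. To see this, generate the variables in topological order. Each unclamped member of $R$ equals $0$ with conditional probability at least $\alpha$.
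3. If $u'\succeq u$, then $M(u,u')\le M(u',u')$. Both sides sum a product of conditional probabilities over all $x$ with $x_R=u'$. The product on the right omits some factors of the product on the left, and each omitted factor is at most 1.

Put $a(u)=M(u,u)|\phi(u)|$ and $\beta=1/(3kq)$. Choose $u$ to maximize $\beta^{n(u)}a(u)$. By fact 2,
$$a(u)\ge\beta^{n(u)}a(u)\ge(\alpha\beta)^k\|\phi\|_\infty .$$

There are $\binom{n(u)}h(q-1)^h$ vectors $u'\succeq u$ with $h$ fewer zeros. By maximality, each satisfies $a(u')\le\beta^ha(u)$. Facts 1 and 3 now give
$$|\mathbb E^u\phi|\ \ge\ a(u)-\sum_{u'\succeq u,\ u'\ne u}a(u')\ \ge\ a(u)\big(2-(1+q\beta)^k\big)\ \ge\ a(u)\,(2-e^{1/3})\ \ge\ \frac{a(u)}2 .\qquad∎$$

We now prove the theorem.

**Part 1.** In the experiment defining $H$, variable $j$ is left alone and $x_S$ is set externally. The remaining actions can affect $x_j$ only through $x_R$. Thus $H$ depends only on the actions at $R$ and at the ancestors of $R$. Every component $H_T$ that involves another variable vanishes.

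**Part 2.** It suffices to find a test and a set $T$, with $l\in T\subseteq\Omega$ and $|T|\le k$, that satisfy the following.

$(\ast)$ The function $\bar H=\mathbb E[H\mid z_T]$ differs by at least $\kappa$ at two points of $\mathcal A^T$ that differ only at $l$.

Indeed, let $\mathbb E_l$ average over $z_l$. The squared values of $\bar H-\mathbb E_l\bar H$ at these two points sum to at least $\kappa^2/2$. Hence
$$w_l(H)\ge2^{-k}\sum_{l\in U\subseteq T}\|H_U\|_2^2=2^{-k}\|\bar H-\mathbb E_l\bar H\|_2^2\ge\frac{\kappa^2}{2(2q)^k}=\theta .$$

In classes I and II, the law (1) is linear in each factor, and the actions are independent. So $\bar H$ is computed in a *background network* on $G^*$. In this network, $S$ is clamped to $c$, each $i\in\Omega\setminus(T\cup S\cup\{j\})$ has mechanism $\frac1q\sum_ap_i^a$, and the remaining variables outside $T$ are left alone.

*Class I.* Take $T=R$ and a pool containing $R$. Apply (E) to $l\to j$. Let $y$ be the state it provides, and let $c$ be the common restriction to $S$ of its two parent configurations. Write $u^{l\to1}$ for $u$ with coordinate $l$ set to $1$. The function
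$$\phi(u)=p_j(y\mid c,u)-p_j(y\mid c,u^{l\to1}),\qquad u\in\mathcal A^R,$$
has $\|\phi\|_\infty\ge\tau/2$.

Give $R$ its unperturbed mechanisms in the background network, and let $F(u)=\mathbb E^u\,p_j(y\mid c,x_R)$. Since $l$ has no descendant in $R$, its mechanism does not affect the law of $x_{R\setminus\{l\}}$. Therefore
$$\mathbb E^u\phi=F(u)-F(u^{l\to1}).$$
By Lemma A.1, some $u$ satisfies
$$|F(u)-F(u^{l\to1})|\ge\frac\tau4\Big(\frac{\alpha}{3kq}\Big)^k. \tag{4}$$

It remains to pass from clamping to unreliable actions. For $a\ne0$, the point mass at $a$ equals $\big(p_i^a-(1-\eta_{ia})p_i\big)/\eta_{ia}$. Multilinearity gives
$$F(u)=\sum_{z\in\mathcal A^R}\bar H(z)\prod_{i\in R}\lambda_i(u_i,z_i),$$
where each row of each matrix $\lambda_i$ sums to 1 and has absolute sum at most $2/\eta$.

Let $\Delta$ be the largest change in $\bar H$ caused by changing $z_l$ alone. The difference of two rows of $\lambda_l$ sums to zero and has absolute sum at most $4/\eta$. Applied to $\bar H$ in coordinate $l$, it therefore gives at most $(2/\eta)\Delta$ in absolute value. Summing over the other coordinates,
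$$|F(u)-F(u^{l\to1})|\le(2/\eta)^k\Delta .$$
Together with (4), this gives $\Delta\ge\kappa$, which is $(\ast)$.

*Class II.* Take $T=\{l\}$ and the pool containing $l$. Each $p_j(y\mid\cdot)$ is a difference of two tails. So by (E), some tail $\Phi=\Phi_{jy}$ changes by at least $\tau/2$ along coordinate $l$, at some values $x_S=c$ and $x_{R\setminus\{l\}}=u$.

Let $G_a(x_{\mathrm{pa}(l)})\ge\eta$ be the increase in $\Pr(x_l\ge a\mid x_{\mathrm{pa}(l)})$ under action 1. Condition on the non-descendants of $l$, which include $\mathrm{pa}(l)$ and $R\setminus\{l\}$, and sum by parts. In the background network, switching $z_l$ from 0 to 1 changes $\Pr(x_j\ge y)$ by
$$\mathbb E\sum_{a=1}^{q-1}G_a(x_{\mathrm{pa}(l)})\,\big[\Phi(c,x_{R\setminus\{l\}},a)-\Phi(c,x_{R\setminus\{l\}},a-1)\big].$$

By monotonicity, all the brackets have the same sign. On the event $x_{R\setminus\{l\}}=u$, their absolute values sum to at least $\tau/2$. This event has probability at least $(\alpha/q)^k$, because the background mechanisms of these variables are bounded below by $\alpha/q$.

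The change is thus at least $\frac{\eta\tau}2(\alpha/q)^k$ in absolute value. Some single state of $x_j$ accounts for at least a $1/q$ share of it. The test with that state satisfies $(\ast)$.

*Class III.* Take $T=R$ and a pool containing $\mathrm{pa}(j)$. Use the two action assignments provided for the edge $l\to j$, and let $c$ be their common restriction to $S$. When every parent is targeted and $j$ is left alone, the other actions do not affect $x_j$. Hence $(\ast)$ holds with a difference of at least $\tau\ge\kappa$. ∎

### A.6 Proof of Theorem 4.3

Call a test for $(j,S)$ *valid* if $S\subseteq\mathrm{pa}(j)$. In the next lemma, the tables $\hat p_l$ are built from the true parent sets. The event it describes therefore does not depend on the execution of PSCD.

**Lemma A.2.** *With probability at least $1-\delta$, every valid test keeps all $i$ with $w_i(H)\ge\theta$ and keeps no $i$ with $w_i(H)=0$.*

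*Proof.* **Mean.** The denominators in (3) cancel the factors of $S$ in (1). So $\mathbb E[Y\mid z]$ equals $H(z)$ times the indicator of the required actions on $S\cup\{j\}$. In class III, this holds by definition.

The response $H$ does not depend on the actions at $S\cup\{j\}$. The pairs $(z_i,\tilde z_i)$ are independent across $i$, and the two cells are independent given their actions. Hence
$$\mathbb E\,v(t)=\mathbb E[H(z)H(\tilde z)]=\mu(t).$$

**Sampling error.** Both $v(t)$ and $\hat v(t)$ lie in $[0,B]$, and the $v(t)$ are independent across $t$. For each valid test and each $i$, Hoeffding's inequality gives
$$|\langle v-\mu,b_i\rangle|\le\gamma^2/2, \tag{5}$$
except with probability $2\exp(-L\gamma^4/(2B^2))\le2e^{-\xi^2L}$.

In classes I and II, also fix a pool, a variable $l$, parent values $u$, and a state $a$. Given the actions, the $2L$ terms below are independent and centered, and each lies in an interval of length 1. So
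$$\Big|\sum_{\text{cells of the pool}}\mathbf 1\{z_l=0,\ x_{\mathrm{pa}(l)}=u\}\big(\mathbf 1\{x_l=a\}-p_l(a\mid u)\big)\Big|\le\xi L, \tag{6}$$
except with probability $2e^{-\xi^2L}$.

There are at most $d^k$ pools, and hence at most $2d^{k+2}(2q)^{k+1}$ inequalities of types (5) and (6). Lemma 3.5 gives $e^{-\xi^2L}\le D^{-1/\xi}$. By (2),
$$1/\xi\ge k+4+(k+1)\log_2(2q).$$
Since $D=d/\delta\ge2$, all these inequalities hold together with probability at least $1-\delta$. Assume that they do.

**Estimated weights.** Raising a frequency to $\alpha$ can only bring it closer to $p_l$. Summing (6) over $u$ therefore gives
$$\sum_{\text{cells with }z_l=0}\big|\hat p_l(c_l\mid x_{\mathrm{pa}(l)})-p_l(c_l\mid x_{\mathrm{pa}(l)})\big|\le q^k\xi L .$$

Each $v(t)$ contains at most $2k$ reciprocals. Each is at most $1/\alpha$, and $|1/\hat p-1/p|\le|\hat p-p|/\alpha^2$. Replace the reciprocals one at a time. This bounds $|\hat v(t)-v(t)|$ by $B$ times the sum of the table errors over $l\in S$ and over the cells of pair $t$ with $z_l=0$. Thus
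$$\frac1L\sum_t|\hat v(t)-v(t)|\le Bkq^k\xi=\gamma^2/2 . \tag{7}$$
This bound is deterministic given (6), so the same cells may be used for the tables and the tests. In class III it is trivial.

**Separation.** Combine Lemma 3.7 with (5), (7), and $2\xi\le\gamma^2$. For every $i$,
$$|\langle\hat v,b_i\rangle-\gamma w_i(H)|\le3\gamma^2 .$$
If $w_i(H)\ge\theta=8\gamma$, the inner product is at least $5\gamma^2$. If $w_i(H)=0$, it is at most $3\gamma^2$. The threshold $4\gamma^2$ separates these cases. Since $4\gamma^2/B\ge\xi$, the decoder lists every index that reaches the threshold. ∎

**Correctness.** Assume the event of Lemma A.2. We prove two invariants by induction along the execution.

1. In every active call Solve$(j)$, the set $S$ consists of finished parents of $j$.
2. Every finished variable has its true parent set, and all its parents precede it in the finished list.

By invariant 2, all ancestors of a finished variable precede it in the list.

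Consider a run of Stage 1, and let $R=\mathrm{pa}(j)\setminus S$. By the invariants, its tests are valid and use tables built from true parent sets. Theorem 4.2 and Lemma A.2 give two facts.

- Every candidate belongs to $R$ or is an ancestor of a member of $R$.
- Every member of $R$ with no descendant in $R$ is a candidate.

In particular, there are no candidates exactly when $R=\varnothing$. Step 5 therefore preserves invariant 2.

Every candidate is an ancestor of $j$. The call stack is thus a chain of ancestors, and no active variable is called again. Hence the recursion terminates, and each variable is solved once.

Let $i$ be the candidate selected in step 4, and suppose $i\notin R$. Then $i$ is an ancestor of a member of $R$. By acyclicity, it is also an ancestor of some $l\in R$ with no descendant in $R$. This $l$ is a candidate, so it is finished after step 3. It follows $i$ in the finished list, which contradicts the choice of $i$.

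Thus $i\in R$, and invariant 1 is preserved. Each call ends after at most $k+1$ runs of Stage 1, and the output is $G^*$.

**Cells and time.** By (2),
$$1/\xi=\big(kq/(\alpha\eta)\big)^{O(k)}\tau^{-O(1)} .$$
There are at most $(4ed/s)^r$ pools. Each has $2L\le(2/\xi)^{O(1)}\log(d/\delta)$ cells, which proves the bound on the number of cells.

For each variable and each pool, PSCD runs at most $(k+1)q^{k+1}$ tests and builds one table. A test reads $O(k^2)$ entries per cell, computes at most $k+1$ codewords to evaluate the $\pi_t$, and calls the decoder once. By Lemma 3.5, it takes time $\mathrm{poly}(\xi^{-1}\log D)$. This also bounds the time to process its candidates, since positions in the finished list are stored. A table takes time $O(kL+q^{k+1})$.

Summing over the $d$ variables and all pools gives the time bound $C\,d\,(d/s)^r\log^{O(1)}(d/\delta)$. ∎
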